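# Online Split Conformal Prediction with Gaussian AR(1) Residuals: the Arcsine Law Is the Worst Case in Convex Order and at Small Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction with a sliding calibration window loses coverage when residuals are autocorrelated. We determine how large this loss can be for absolute residuals of a stationary Gaussian AR(1) process, the model with which Zaffran et al. (2022) illustrated the phenomenon. We first prove an exact identity: the calibration window can be replaced by an exchangeable sample, independent of the test point and built from a random signed permutation. We then show that, for every window size, the rank of the test score increases in convex order with the autocorrelation, from the uniform law to the discrete arcsine law. For nominal miscoverage below an absolute constant, which we do not compute, the arcsine law gives exactly the worst-case coverage at every window size. Finally, if the scores undergo an unknown increasing transformation, a valid method with finite intervals based on $n$ past scores exists if and only if $4^{-n}\binom{2n}{n}\le\alpha$. Coverage of 90% thus requires 32 scores, against 9 for exchangeable data.

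## 1 Introduction

Forecasts of prices or demand are more useful when they come with intervals. Split conformal prediction (SCP; Papadopoulos et al., 2002; Lei et al., 2018) builds such intervals from a quantile of $n$ past errors. For exchangeable data they are *valid*: they cover with probability at least $1-\alpha$. Forecast errors, however, tend to be correlated in time.

Zaffran et al. (2022) study online sequential SCP (OSSCP), which calibrates on the latest errors. They observe undercoverage on Gaussian AR(1) residuals, and their simulations show coverage falling as the autoregressive coefficient $\varphi$ grows. This motivates their use of adaptive conformal inference (ACI; Gibbs and Candès, 2021). Their theorems assume that the quantile function is known, so they leave open what a finite window can guarantee.

Later work bounds the loss of coverage through the decay of dependence. Oliveira et al. (2024) treat $\beta$-mixing series, and Zheng and Proutiere (2024) treat Markov chains. For a pretrained score, Barber and Pananjady (2026) bound the loss by $\min_\tau\{\tau/(n+1)+2\beta(\tau)\}$, which is tight up to a constant over stationary $\beta$-mixing processes. Zhai et al. (2026a,b) use functional dependence measures instead. Ramos et al. (2026) compare the realised coverage of the Gaussian AR(1) model with its i.i.d. counterpart. Such bounds become uninformative as $\varphi\to1$ with $n$ fixed.

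In that limit the residuals resemble a random walk, whose last value has an arcsine-distributed rank (Sparre Andersen, 1953). Spitzer (1956) related the fluctuations of random walks to cycles of permutations, and our first theorem is an autoregressive analogue of that relation. Alsmeyer et al. (2021) give a different extension, linking AR(1) persistence probabilities for reciprocal coefficients. Falk et al. (2020) derive record probabilities for stationary Gaussian sequences. The arcsine *limit* is therefore to be expected. Our question is whether it bounds the loss at every other value of $\varphi$.

**Contributions.** For absolute residuals of a stationary Gaussian AR(1) process:

- We represent the rank of the test score exactly, using an independent exchangeable calibration sample (Section 3.1).
- We prove that this rank increases in convex order with $|\varphi|$, for every $n$ (Section 3.2).
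- We obtain the exact worst-case coverage of OSSCP for every $n$ and every $\alpha$ below an unspecified absolute constant (Section 3.3).
- For every $\alpha$, we find the smallest window with which any method can be valid and finite, when the scores undergo an unknown increasing transformation (Section 4.1).

Two examples show that the arcsine bound fails for ARMA(1,1) residuals and for general reversible Markov chains (Section 4.2).

## 2 Setting: OSSCP with autoregressive residuals

We assume that the residuals $\varepsilon_t=y_t-\hat\mu(x_t)$ are stationary and satisfy
$$\varepsilon_{t+1}=\varphi\varepsilon_t+\xi_{t+1},\qquad \xi_t\ \text{i.i.d.}\ \mathcal N(0,1).\tag{1}$$
Their variance is $\sigma^2=1/(1-\varphi^2)$, and the scores are $|\varepsilon_t|$. Replacing $\varepsilon_t$ by $(-1)^t\varepsilon_t$ changes the sign of $\varphi$ but not the scores, so we take $\varphi\in[0,1)$. The assumption concerns the residuals directly, and we do not analyse the fitting of $\hat\mu$.

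**Miscoverage as a rank.** Let $\alpha\in(0,1)$ and $m=\lfloor\alpha(n+1)\rfloor$. OSSCP centres its interval at $\hat\mu(x_t)$. Its half-length is the $m$-th largest of the last $n$ scores, or $+\infty$ if $m=0$. It misses when fewer than $m$ calibration scores exceed the test score. A stationary Gaussian sequence has the same law when read backwards, so the miscoverage probability is
$$\mathrm{Err}_n(\alpha,\varphi)=\mathbb P(N_n<m),\qquad N_n=\#\{1\le k\le n:|\varepsilon_k|>|\varepsilon_0|\}.$$

**The discrete arcsine law.** Set $u_k=4^{-k}\binom{2k}{k}$, so that $\sum_k u_kw^k=(1-w)^{-1/2}$. This sequence decreases, $u_k\ge 1/(2\sqrt k)$ for $k\ge1$, and $u_k\sim(\pi k)^{-1/2}$. Let $A_n$ have the law
$$\mathbb P(A_n=i)=u_iu_{n-i},\qquad 0\le i\le n.$$
Then $\mathbb P(A_n<m)\to\frac2\pi\arcsin\sqrt\alpha$ as $n\to\infty$.

## 3 Impact of $\varphi$ on OSSCP validity

### 3.1 An equivalent exchangeable calibration set

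Let $\Pi$ be a uniform $n\times n$ permutation matrix whose nonzero entries receive independent uniform signs. Let $\xi'$ be an independent standard Gaussian vector, and define
$$Y=(I-\varphi\Pi)^{-1}\xi'.$$

**Theorem 3.1.** *Assume (1). For every $n\ge1$ and $x\ge0$, the law of $N_n$ given $|\varepsilon_0|=x$ is that of $\#\{i:|Y_i|>x\}$. Hence, with $Y$ independent of $\varepsilon_0$,*
$$N_n\overset d=\#\{i:|Y_i|>|\varepsilon_0|\}.$$

**Interpretation.** The vector $Y$ is exchangeable. Each coordinate is a mixture of centred Gaussians with variances $\sigma^2(1+s\varphi^k)/(1-s\varphi^k)$, where $k$ is uniform on $\{1,\dots,n\}$ and $s$ is a uniform sign. As far as marginal coverage is concerned, dependence between the test point and the window is thus equivalent to an explicit distribution shift.

### 3.2 Comparison in convex order

**Theorem 3.2.** *Assume (1). For every $n\ge1$ and every convex $f:\{0,\dots,n\}\to\mathbb R$, the map $\varphi\mapsto\mathbb Ef(N_n)$ is nondecreasing on $[0,1)$. The variable $N_n$ is uniform when $\varphi=0$ and converges in law to $A_n$ as $\varphi\to1$. In particular,*
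$$\sup_\varphi\mathbb Ef(N_n)=\mathbb Ef(A_n),\qquad\sup_\varphi\mathbb P(N_n=0)=u_n.$$

**Interpretation.** Take $f(i)=(M-i)_+=\sum_{m=1}^M\mathbf 1\{i<m\}$ with $M\le n$. The miscoverage averaged over the levels $1/(n+1),\dots,M/(n+1)$ is then nondecreasing in $\varphi$, and the arcsine law gives its supremum. This proves, under (1) and on average over levels, the trend observed by Zaffran et al. (2022).

For a single level with $m\ge1$, the same functions give
$$\mathbb P(A_n<m)\le\sup_\varphi\mathrm{Err}_n(\alpha,\varphi)\le\min_{m\le M\le n}\frac{\mathbb E(M-A_n)_+}{M-m+1}.\tag{2}$$

### 3.3 Exact worst case at small levels

Convex order alone does not close the gap in (2). Combined with Theorem 3.1, it does so for small $\alpha$.

**Theorem 3.3.** *There is an absolute constant $\alpha_0>0$ such that, under (1), for all $\alpha\le\alpha_0$ and all $n\ge1$,*
$$\sup_{\varphi}\mathrm{Err}_n(\alpha,\varphi)=\sum_{i=0}^{\lfloor\alpha(n+1)\rfloor-1}u_iu_{n-i}.$$

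**Interpretation of assumptions.** The constant $\alpha_0$ depends on neither $n$ nor $\varphi$. Some restriction is necessary, since for $\alpha>1/2$ and large $n$, independent residuals already exceed the right-hand side. Our proof gives a small constant, and we do not claim that it covers $\alpha=0.1$. At that level, (2) places the worst-case coverage for large $n$ between 63.9% and 79.6%.

**Interpretation of the result.** For small $\alpha$ and large $n$, the worst-case miscoverage is about $\frac2\pi\sqrt\alpha$. The theorem also gives the optimal fixed correction. For a sufficiently small target $\alpha$, the $j$-th largest score is a valid threshold for all $\varphi$ if and only if $\mathbb P(A_n<j)\le\alpha$. Indeed, necessity follows by letting $\varphi\to1$. For sufficiency, the bound $\mathbb P(A_n<j)\ge ju_ju_n\ge\frac14\sqrt{j/n}$ places $j$ in the range of the theorem. For large $n$, OSSCP should therefore be run at level $\sin^2(\pi\alpha/2)$.

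## 4 Limits to improvement

### 4.1 A lower bound for every method

Let $\mathcal G$ be the class of score sequences $\psi(|\varepsilon_t|)$, where $\varepsilon$ satisfies (1) for some $\varphi$ and $\psi:[0,\infty)\to[0,\infty)$ is strictly increasing. A *finite rule* is a measurable, possibly randomised, map from $n$ consecutive scores to a finite threshold for the next score.

**Theorem 4.1.** *Let $\alpha\in(0,1)$ and $n\ge1$. There is a finite rule with miscoverage at most $\alpha$ throughout $\mathcal G$ if and only if $u_n\le\alpha$.*

The smallest window is asymptotic to $1/(\pi\alpha^2)$ as $\alpha\to0$.

| Target coverage | 90% | 95% | 99% |
|---|---|---|---|
| Smallest window for SCP, exchangeable scores | 9 | 19 | 99 |
| Smallest window for any finite rule on $\mathcal G$ | 32 | 128 | 3183 |

**Consequence for ACI.** For every learning rate $\gamma>0$, the error frequency of ACI tends to $\alpha$ (Gibbs and Candès, 2021, Proposition 4.1). When a score exceeds the whole calibration window, ACI either misses or has predicted $\mathbb R$. Under (1), the ergodic theorem shows that the lower limiting frequency of infinite intervals is almost surely at least $\mathbb P(N_n=0)-\alpha$. This bound increases to $u_n-\alpha$ as $\varphi\to1$, and no tuning of $\gamma$ avoids it.

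### 4.2 Beyond AR(1) residuals

**Example 4.2 (ARMA residuals).** Consider the stationary Gaussian process $\varepsilon_{t+1}=\varphi\varepsilon_t+\xi_{t+1}+\varphi\xi_t$, also simulated by Zaffran et al. (2022). As $\varphi\to1$, we have $|\varepsilon_0|\to\infty$ in probability, and the sign of $\varepsilon_0$ becomes independent of $(\xi_0,\xi_1,\xi_2)$. The pair $(\varepsilon_1-\varepsilon_0,\varepsilon_2-\varepsilon_0)$ tends to $(\xi_0+\xi_1,\ \xi_0+2\xi_1+\xi_2)$, whose correlation is $\sqrt3/2$. Thus
$$\mathbb P(N_2=0)\to\frac14+\frac{\arcsin(\sqrt3/2)}{2\pi}=\frac5{12}>\frac38=u_2.$$

**Example 4.3 (A reversible Markov chain).** A state consists of a type, $H$ or $L$, and a position on the circle $[0,D)$. The score is the position.

- With probability $1/2$, the type is kept and the step has a uniform sign. Its size is uniform on $(3,4)$ for $H$ and on $(1,2)$ for $L$.
- Otherwise, the type changes and the step size is uniform on $(2,3)$. The step is upward with probability $3/5$ from $H$ and $2/5$ from $L$.

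The chain is reversible for the uniform law, from which we start it. Let $b_k$ be the probability, given the state, that the next $k$ scores are all below the current one. Away from the endpoints of $[0,D)$,
$$b_1(H)=\tfrac9{20},\qquad b_2(H)=\tfrac14\cdot\tfrac78+\tfrac15\cdot\tfrac9{10}=\tfrac{319}{800},$$
$$b_1(L)=\tfrac{11}{20},\qquad b_2(L)=\tfrac14\cdot\tfrac{27}{40}+\tfrac3{10}\cdot\tfrac35=\tfrac{279}{800}.$$
Summing over the position of the maximum of four consecutive scores gives $2\mathbb Eb_3+2\mathbb E[b_1b_2]=1$. As $D\to\infty$, we obtain $\mathbb Eb_3\to503/1600>5/16=u_3$. Reversibility and the Markov property therefore do not imply the bound of Theorem 3.2.

## 5 Conclusion

For Gaussian AR(1) residuals, a sliding window acts like an independent sample organised along the cycles of a signed permutation. Autocorrelation spreads the test rank monotonically towards the arcsine law. That law determines the worst-case coverage of OSSCP at small levels, and the smallest usable window on $\mathcal G$ at every level. Finding the largest admissible $\alpha_0$ remains open.

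# Appendices

Appendices A, B and C prove the three theorems of Section 3, and Appendix D proves Theorem 4.1. Throughout, $\nu$ is the standard Gaussian density, $S=|\varepsilon_0|$ has density $p$, and
$$g_n(x)=\mathbb E[z^{N_n}\mid S=x],\qquad g_0=1.$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## A Proof of Theorem 3.1

**Cycles.** A *cycle* of length $k$ and sign $s\in\{\pm1\}$ is the solution of
$$V_i=\varphi V_{i-1}+\xi_i\quad(1\le i\le k),\qquad V_k=sV_0.$$
Its scores are $|V_0|,\dots,|V_{k-1}|$. Setting $\eta_k=\sum_{i=1}^k\varphi^{k-i}\xi_i$, we have
$$V_0=\frac{\eta_k}{s-\varphi^k},\qquad\operatorname{Var}V_0=\sigma^2\,\frac{1+s\varphi^k}{1-s\varphi^k}.\tag{3}$$
Extend the cycle by $V_{i+k}=sV_i$ and $\xi_{i+k}=s\xi_i$. Any $k$ consecutive innovations remain i.i.d., so every $(V_i,\dots,V_{i+k})$ has the same law. In particular, the law of the scores is invariant under rotation.

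By (3), the linear map from $(V_0,\dots,V_{k-1})$ to $(\xi_1,\dots,\xi_k)$ has absolute Jacobian $1-s\varphi^k$. The density of $(V_0,\dots,V_{k-1})$ is therefore
$$(1-s\varphi^k)\prod_{i=1}^k\nu(y_i-\varphi y_{i-1}),\qquad y_k=sy_0.$$
For $x>0$, with $y_0=x$ and $y_k=sx$, define
$$\lambda_k^s(x)=\int_{\mathbb R^{k-1}}z^{\#\{1\le i<k:\,|y_i|>x\}}\prod_{i=1}^k\nu(y_i-\varphi y_{i-1})\,dy_1\cdots dy_{k-1},$$
and set $\Lambda_k=\sum_{s}(1-s\varphi^k)\lambda_k^s$.

We will use twice the following telescoping identity, valid for distinct $Z_1,\dots,Z_n$:
$$z^{\#\{i:Z_i>x\}}=z^n+(1-z)\sum_{k=1}^n\mathbf 1\{Z_k\le x\}\,z^{\#\{i:Z_i>Z_k\}}.\tag{4}$$

**Step 1: one cycle.** Let $G_k(x)=\mathbb Ez^{\#\{0\le i<k:\,|V_i|>x\}}$ for a cycle of length $k$ with a uniform sign. Apply (4) to its scores. By rotation invariance, the $k$ terms have equal expectations. The two possible signs of $V_0$ contribute equally, which cancels the factor $1/2$ from the choice of $s$. Hence
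$$G_k(x)=z^k+(1-z)\,k\int_0^x\Lambda_k(y)\,dy.\tag{5}$$

**Step 2: the autoregression.** By symmetry, we may start from $\varepsilon_0=x\ge0$. Then $\varepsilon_k=\varphi^kx+\eta_k$, and
$$|\varepsilon_k|>x\iff x<Z_k:=\frac{\eta_k}{\operatorname{sign}(\eta_k)-\varphi^k}.$$
The variables $Z_k$ do not depend on $x$, and they are almost surely positive and distinct.

Now $\#\{i:Z_i>Z_k\}$ is the number of scores above $Z_k$ on the trajectory started from $Z_k$. On the event $\{\operatorname{sign}\eta_k=s\}$, the first $k$ steps of this trajectory form the cycle of sign $s$. By (3), this event is exactly $\{V_0>0\}$ for that cycle. At time $k$ the trajectory is at $\pm Z_k$, and it continues with innovations independent of $\xi_1,\dots,\xi_k$. Taking expectations in (4) gives
$$g_n(x)=z^n+(1-z)\sum_{k=1}^n\int_0^x\Lambda_k(y)\,g_{n-k}(y)\,dy.\tag{6}$$

**Step 3: solving the recursion.** Equations (5) and (6) give $g_n'=\sum_{k=1}^n(G_k'/k)\,g_{n-k}$ almost everywhere, with $g_n(0)=z^n$. These relations determine the absolutely continuous functions $g_n$ by induction. The coefficients of $\exp(\sum_kG_kw^k/k)$ satisfy the same relations. As formal power series, we thus have
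$$\sum_{n\ge0}g_n(x)w^n=\exp\Big(\sum_{k\ge1}G_k(x)\frac{w^k}k\Big).\tag{7}$$
By the cycle index formula, $g_n(x)$ is the expected product of $G_{|\mathcal C|}(x)$ over the cycles $\mathcal C$ of a uniform permutation of $n$ elements.

Finally, the equation $Y=\varphi\Pi Y+\xi'$ splits along the cycles of $\Pi$. After changing the signs of coordinates and innovations, each block is a cycle as defined above. Its sign is the product of the corresponding entries of $\Pi$. Given the permutation, the blocks are independent and their signs are uniform. Therefore $g_n(x)=\mathbb Ez^{\#\{i:|Y_i|>x\}}$. ∎

## B Proof of Theorem 3.2

We rely on the following lemma, proved after the theorem. Set $\kappa_k=\lambda_k^{+1}-\lambda_k^{-1}$.

**Lemma B.1 (Derivative in $\varphi$).** *We have $\frac d{d\varphi}\mathbb Ez^{N_n}=(1-z)^2K(z)$, where*
$$K(z)=\frac{\sigma^2}2\sum_{\substack{k,l\ge1\\k+l\le n}}k\varphi^{k-1}\int_0^\infty p(x)\,\kappa_k(x)\,\Lambda_l(x)\,g_{n-k-l}(x)\,dx.$$

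*Proof of Theorem 3.2.* In the definition of $\lambda_k^s$, sum over the signs of the $y_i$. The number of sign changes is even for $s=1$ and odd for $s=-1$. With $y_0=y_k=x$, this gives
$$\kappa_k(x)=\int_{(0,\infty)^{k-1}}z^{\#\{1\le i<k:\,y_i>x\}}\prod_{i=1}^k\big[\nu(y_i-\varphi y_{i-1})-\nu(y_i+\varphi y_{i-1})\big]\,dy.\tag{8}$$
Each bracket is nonnegative. Hence all coefficients $K_j$ of $K$ are nonnegative. Comparing coefficients in Lemma B.1 yields, for convex $f$,
$$\frac d{d\varphi}\mathbb Ef(N_n)=\sum_{j=0}^{n-2}K_j\big(f(j+2)-2f(j+1)+f(j)\big)\ge0.$$

For $\varphi=0$ the scores are i.i.d. and $N_n$ is uniform. As $\varphi\to1$, (3) shows that $|Y_i|/S$ tends in probability to $\infty$ on positive cycles and to $0$ on negative cycles. By Theorem 3.1, $N_n$ converges in law to the total length of the positive cycles. The generating series of this length is
$$\exp\Big(\sum_{k\ge1}\frac{z^k+1}2\,\frac{w^k}k\Big)=(1-zw)^{-1/2}(1-w)^{-1/2},$$
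so it has the law of $A_n$. ∎

*Proof of Lemma B.1.* For $n=1$ both sides vanish, so let $n\ge2$. A dot denotes differentiation in $\varphi$.

**Step 1: Plackett's identity.** Let $W$ be a centred Gaussian vector whose covariance is $\mathcal C^1$ in $\varphi$, and let $\omega_{ij}=\arccos\operatorname{Corr}(W_i,W_j)$. For a function $F$ of the signs, let $D_iF$ be its value with the $i$-th sign set to $+1$ minus its value with that sign set to $-1$. For nonsingular covariance, the identity of Plackett (1954), summed over orthants, reads
$$\frac d{d\varphi}\mathbb EF(\operatorname{sign}W)=-\frac1{2\pi}\sum_{i<j}\dot\omega_{ij}\,\mathbb E\big[D_iD_jF(\operatorname{sign}W)\mid W_i=W_j=0\big].\tag{9}$$

It also holds if we only assume that any three coordinates have a joint density. To see this, add independent Gaussian noise, integrate (9) over a compact interval of $\varphi$, and let the noise vanish. Pairwise correlations stay away from $\pm1$. The conditional laws converge to laws under which every remaining coordinate is almost surely nonzero. Dominated convergence therefore applies, and the limiting integrand is continuous in $\varphi$.

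Apply (9) to the $2n$ variables $W_{k,s}=s\varepsilon_k-\varepsilon_0$. Among any three of them some index $k$ occurs exactly once, so any three are linearly independent. Since $|\varepsilon_k|>|\varepsilon_0|$ exactly when $W_{k,1}$ and $W_{k,-1}$ have opposite signs, $F=z^{N_n}$ is a function of the signs. The pair $W_{k,1},W_{k,-1}$ is uncorrelated for every $\varphi$ and contributes nothing.

**Step 2: the remaining pairs.** Each has the form $W_{k,s},W_{k+l,ss'}$ for a unique $(k,s,l,s')$ with $k,l\ge1$ and $k+l\le n$. Set
$$U_0=\varepsilon_0,\quad U_1=s\varepsilon_k,\quad U_2=ss'\varepsilon_{k+l},\qquad r=s\varphi^k,\quad r'=s'\varphi^l.$$
The conditioning event is $U_0=U_1=U_2$. On it, $W_{k,-s}$ and $W_{k+l,-ss'}$ both equal $-2\varepsilon_0$. The double difference of $F$ is therefore $(1-z)^2z^{N'}$, where $N'$ counts exceedances at the other $n-2$ indices.

The correlations of $(U_0,U_1)$, $(U_1,U_2)$ and $(U_0,U_2)$ are $r$, $r'$ and $rr'$. Let $\omega_0,\omega_1,\omega_2$ be the angles of the triangle with vertices $U_0,U_1,U_2$ in $L^2$. The angle appearing in (9) is $\omega_0$. Direct computation gives
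$$\cos\omega_1=\tfrac12\sqrt{(1-r)(1-r')}.$$
The density of $(U_1-U_0,U_2-U_0)$ at the origin is
$$H=\Big(4\pi\sigma^2\sqrt{(1-r)(1-r')}\,\sin\omega_1\Big)^{-1}.$$
It follows that
$$\dot\omega_1/H=\pi\sigma^2\big(\dot r(1-r')+\dot r'(1-r)\big).\tag{10}$$
Splitting the joint density of the trajectory at times $k$ and $k+l$ gives
$$H\,\mathbb E[z^{N'}\mid U_0=U_1=U_2]=J:=\int_0^\infty p\,\lambda_k^s\,\lambda_l^{s'}\,g_{n-k-l}\,dx.$$

**Step 3: exchanging the two segments.** Swapping $(k,s)$ with $(l,s')$ preserves $J$ and $H$, and exchanges $\omega_0$ with $\omega_2$. Since $\omega_0+\omega_1+\omega_2=\pi$, equations (9) and (10) give
$$\frac d{d\varphi}\mathbb Ez^{N_n}=\frac{(1-z)^2}{4\pi}\sum_{k,s,l,s'}\frac{\dot\omega_1J}H=(1-z)^2\,\frac{\sigma^2}2\sum_{k,s,l,s'}\dot r(1-r')J.$$
Here $\dot r=sk\varphi^{k-1}$. Summing over $s$ produces $\kappa_k$, and summing over $s'$ produces $\Lambda_l$. ∎

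## C Proof of Theorem 3.3

The case $m=0$ is trivial, so let $m\ge1$. Define
$$a_k(x)=\mathbb P(N_k=k\mid S=x),\quad b_k(x)=\mathbb P(N_k=0\mid S=x),\quad q_k(x)=\mathbb P(N_k<m\mid S=x).$$
By Theorem 3.1, $a_k$ is nonincreasing in $x$, while $b_k$ and $q_k$ are nondecreasing. We use three lemmas, proved in Appendix C.2.

**Lemma C.1 (Few exceedances).** *For all $k\ge0$ and $x>0$,*
$$\mathbb E\,q_k(S)^2\le\frac{2m}{k+1},\qquad p(x)q_k(x)\le\frac C\sigma\sqrt{\frac m{k+1}}.$$

**Lemma C.2 (Oscillation of a cycle).** *For a cycle of length $k$ and $1\le h\le k$, the expected difference between the largest and the $h$-th largest score is at most $C\sqrt{h\log(2k/h)}$. For a negative cycle, moreover, $\mathbb E\max_iV_i^2\le Ck$.*

**Lemma C.3 (Distance to the arcsine value).** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and all $\varphi$,*
$$\mathbb P(N_n=0)\le u_n\big(1-c\min\{1,\sqrt n/\sigma\}\big).$$

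### C.1 Proof of the theorem

By Theorem 3.2, it suffices to show that $\mathbb P(N_n<m)\le\mathbb P(A_n<m)$ whenever $\beta:=m/n\le2\alpha$ is below an absolute constant. Note that $n\ge1/\beta$ and
$$\mathbb P(A_n<m)\ge mu_mu_n\ge\sqrt\beta/4.\tag{11}$$
Set $\rho=\sqrt n/\sigma$.

**Case 1: $\rho>\beta^{-1/3}$.** Choose $x$ with $\mathbb P(S>x)=v:=1/200$, and let $T=\#\{1\le k\le n:|\varepsilon_k|>x\}$. Functions of two jointly Gaussian variables have correlation at most the absolute correlation of those variables (Gebelein, 1941). Hence
$$\operatorname{Var}T\le nv\,\frac{1+\varphi}{1-\varphi}\le4nv\sigma^2.$$
On $\{S\le x\}$ we have $N_n\ge T$. For $\beta\le v/2$, the Cauchy–Schwarz inequality, Lemma C.1 and Chebyshev's inequality give
$$\mathbb P(N_n<m)\le\mathbb E\big[q_n(S)\mathbf 1\{S>x\}\big]+\mathbb P(T<m)\le\sqrt{2v\beta}+\frac{16}{v\rho^2}\le\frac{\sqrt\beta}{10}+3200\,\beta^{2/3}.$$
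For small $\beta$ this is below $\sqrt\beta/4$, and (11) concludes.

**Case 2: $\rho\le\beta^{-1/3}$.** Realise $N_n$ as in Theorem 3.1. Call a cycle of $Y$ *mixed* if it has scores on both sides of $S$.

*No mixed cycle.* Given $S=x$, excluding mixed cycles amounts to keeping only the terms of degrees $k$ and $0$ in each $G_k$ in (7). The exponential then factors as $\big(\sum_ia_i(x)z^iw^i\big)\big(\sum_lb_l(x)w^l\big)$. Since $a_i$ and $b_{n-i}$ are monotone in opposite directions,
$$\mathbb P(N_n=i,\text{ no mixed cycle})=\mathbb E[a_i(S)b_{n-i}(S)]\le\mathbb P(N_i=i)\,\mathbb P(N_{n-i}=0).$$
The first factor is at most $u_i$ by Theorem 3.2. For $i<m$ and small $\beta$, we have $n-i\ge n/2\ge n_0$, so Lemma C.3 bounds the second factor. Summing over $i<m$ and using (11),
$$\mathbb P(N_n<m,\text{ no mixed cycle})\le\mathbb P(A_n<m)-c\sqrt\beta\,\min\{1,\rho\}.\tag{12}$$

*At least one mixed cycle.* Set $h_k=\min\{m,k\}$. Let $\chi_k(x)$ be the probability that a cycle of length $k$ with a uniform sign has between $1$ and $h_k-1$ scores above $x$. Then $\int_0^\infty\chi_k$ is the expected difference between its largest and $h_k$-th largest scores.

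A uniform permutation has on average $1/k$ cycles of length $k$. Given that a specified cycle occurs, the rest is a uniform signed permutation of $n-k$ elements. A union bound and Lemmas C.1 and C.2 give
$$\mathbb P(N_n<m,\text{ some mixed cycle})\le\sum_{k=1}^n\frac1k\int_0^\infty p\,q_{n-k}\,\chi_k\,dx\le\frac{C\sqrt m}\sigma\sum_{k=1}^n\frac{\sqrt{h_k\log(2k/h_k)}}{k\sqrt{n-k+1}}.$$
In the last sum, the terms $k\le m$ contribute at most $C\sqrt\beta$. The others contribute at most $C\sqrt\beta\log^{3/2}(2/\beta)$, because
$$\sum_{m<k\le n}\frac1{k\sqrt{n-k+1}}\le\frac{C\log(2/\beta)}{\sqrt n}.$$
Since $\sqrt m/\sigma=\rho\sqrt\beta$ and $\rho\le\beta^{-1/3}\min\{1,\rho\}$, we obtain
$$\mathbb P(N_n<m,\text{ some mixed cycle})\le C\beta^{2/3}\log^{3/2}(2/\beta)\,\min\{1,\rho\}.\tag{13}$$
For $\beta$ below an absolute constant, (13) is smaller than the term subtracted in (12). Adding the two bounds concludes the proof. ∎

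### C.2 Proofs of Lemmas C.1 to C.3

*Proof of Lemma C.1.* We adapt the classical decomposition of a path at its maximum, used for example by Dembo et al. (2013). In the stretch $\varepsilon_0,\dots,\varepsilon_k$, call an index *high* if fewer than $m$ scores exceed its own on each side. A high index has at most $2m-2$ larger scores, so there are at most $2m-1$ high indices.

Given $\varepsilon_i$, the past and the future are independent AR(1) trajectories started from $\varepsilon_i$. Index $i$ is thus high with probability $\mathbb E[q_i(S)q_{k-i}(S)]\ge\mathbb E\,q_k(S)^2$. Summing over $i$ proves the first bound.

By monotonicity, $q_k(x)^2\,\mathbb P(S>x)\le2m/(k+1)$. The standard Gaussian tail estimate gives $p(x)\le(C/\sigma)\sqrt{\mathbb P(S>x)}$, which proves the second bound. ∎

*Proof of Lemma C.2.* From (3) and $V_l=\varphi^lV_0+\eta_l$, we get for $0\le l\le k$
$$\operatorname{Cov}(V_0,V_l)=\sigma^2\,\frac{\varphi^l+s\varphi^{k-l}}{1-s\varphi^k},\qquad\operatorname{Var}(V_l-V_0)=2\sigma^2(1-\varphi^l)\,\frac{1-s\varphi^{k-l}}{1-s\varphi^k}\le4l.$$
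For the extended cycle, set $B_j=\max_{0\le l\le h}|V_{jh+l}-V_{jh}|$. The Sudakov–Fernique comparison with twice a Brownian motion gives $\mathbb EB_j\le C\sqrt h$. Borell's inequality gives $\mathbb P(B_j>\mathbb EB_j+t)\le\exp(-t^2/(8h))$. Both inequalities are in Adler and Taylor (2007, Chapter 2). A union bound then yields
$$\mathbb E\max_{0\le j\le\lceil k/h\rceil}B_j\le C\sqrt{h\log(2k/h)}.$$
The $h$ consecutive scores starting at the largest one lie in at most two adjacent blocks. They are therefore all within $3\max_jB_j$ of the largest score, which proves the first claim.

For a negative cycle, (3) gives $\operatorname{Var}V_0\le k$. The second claim follows from $\max_i|V_i|\le|V_0|+B_0$ with $h=k$. ∎

*Proof of Lemma C.3.* By the monotonicity in Theorem 3.2, it suffices to treat $\sigma^2\ge n$. In that case $\varphi^n=(1-\sigma^{-2})^{n/2}\ge1/2$. Set $z=0$ throughout. Equation (6) gives $b_j'=\sum_{l=1}^j\Lambda_lb_{j-l}$, so Lemma B.1 becomes
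$$\frac d{d\varphi}\mathbb P(N_n=0)=\frac{\sigma^2}2\sum_{k=1}^{n-1}k\varphi^{k-1}\int_0^\infty p(x)\,\kappa_k(x)\,b_{n-k}'(x)\,dx.\tag{14}$$
All factors are nonnegative. We bound them below for $x$ of order $\sqrt n$.

**Step 1.** *There are absolute constants $0<R_0<R_1$ such that $b_j(R_1\sqrt n)-b_j(R_0\sqrt n)\ge u_n/4$ for $n/2\le j\le n$.*

By Theorem 3.1, $b_j$ is the distribution function of $\max_i|Y_i|$ in dimension $j$. Let $E$ be the event that all cycles are negative. It has probability $\mathbb P(A_j=0)=u_j\ge u_n$.

Given $E$, the cycle containing index 1 has length $d\in\{1,\dots,j\}$ with probability $u_{j-d}/(2ju_j)$. This increases with $d$, so $d\ge j/2$ with conditional probability at least $1/2$. For such $d$, (3) shows that $Y_1$ is Gaussian with variance
$$\frac{1+\varphi+\dots+\varphi^{d-1}}{(1+\varphi)(1+\varphi^d)}\ge\frac d8\ge\frac n{32}.$$
Thus $\mathbb P(\max_i|Y_i|>R_0\sqrt n\mid E)\ge3/8$ for $R_0$ small enough.

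Summing the second bound of Lemma C.2 over the cycles gives $\mathbb E[\max_iY_i^2\mid E]\le Cn$. Hence $\mathbb P(\max_i|Y_i|>R_1\sqrt n\mid E)\le1/8$ for $R_1$ large enough. Subtracting proves the claim.

**Step 2.** *There is an absolute $\delta\in(0,1/2]$ such that $k\kappa_k(x)\ge c/\sqrt k$ for $n\ge n_0$, $1\le k\le\delta n$ and $x\in[R_0\sqrt n,R_1\sqrt n]$.*

Restrict the integral (8) to $y_i\in[x/2,x]$. Each bracket equals $\nu(y_i-\varphi y_{i-1})\big(1-\exp(-2\varphi y_iy_{i-1})\big)$. The product of the second factors is at least $1-n\exp(-R_0^2n/4)$, which exceeds $1/2$ for large $n$. Since $y_0=y_k$ and $1-\varphi\le1/n$,
$$\sum_{i=1}^k(y_i-\varphi y_{i-1})^2=\varphi\sum_{i=1}^k(y_i-y_{i-1})^2+(1-\varphi)^2\sum_{i=1}^ky_i^2\le\sum_{i=1}^k(y_i-y_{i-1})^2+R_1^2.$$
Therefore $\kappa_k(x)$ is at least $c/\sqrt k$ times the probability that a standard Gaussian random walk bridge of length $k$ stays in $[-x/2,0]$.

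Rotating the increments of the bridge preserves its law and its range. Almost surely, exactly one rotation starts at the maximum. The probability above thus equals $\frac1k\mathbb P(\text{range}\le x/2)$. The range is stochastically at most $\sqrt k$ times that of a standard Brownian bridge. For $\delta$ small enough, $\mathbb P(\text{range}\le x/2)\ge1/2$, which proves the claim.

**Step 3.** For $x\le R_1\sqrt n\le R_1\sigma$, we have $p(x)\ge c/\sigma$. Inserting this bound and Steps 1 and 2 in (14) gives, for $n$ large enough,
$$\frac d{d\varphi}\mathbb P(N_n=0)\ge c\,\sigma u_n\sum_{1\le k\le\delta n}k^{-1/2}\ge c\,\sigma u_n\sqrt n.$$
The condition $\sigma^2\ge n$ remains true as $\varphi$ increases. Integrating up to 1 and using Theorem 3.2,
$$u_n-\mathbb P(N_n=0)\ge c\,u_n\sqrt n\int_\varphi^1\frac{dt}{\sqrt{1-t^2}}\ge c\,u_n\frac{\sqrt n}\sigma.\qquad∎$$

## D Proof of Theorem 4.1

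If $u_n\le\alpha$, take the largest calibration score as threshold. Ranks do not depend on $\psi$, so the miscoverage is $\mathbb P(N_n=0)\le u_n$ by Theorem 3.2.

Conversely, consider a finite rule with threshold $T$ that is valid throughout $\mathcal G$. Fix $\varphi$ and $\delta>0$. We define $\psi(x)=x+M_j$ on $[j\delta,(j+1)\delta)$, choosing $0=M_0\le M_1\le\cdots$ inductively.

Let $E_j=\{\max_{1\le i\le n}|\varepsilon_i|<j\delta\}$. On $E_j$, the input of the rule depends on $\psi$ only through $M_0,\dots,M_{j-1}$. Since $T$ is finite, we can choose $M_j\ge M_{j-1}$ such that
$$\mathbb P(E_j,\ T\ge M_j)\le\delta2^{-j},\qquad j\ge1.$$
The resulting $\psi$ is strictly increasing.

Suppose that $|\varepsilon_{n+1}|\ge\delta+\max_{1\le i\le n}|\varepsilon_i|$, and let $j=\lfloor|\varepsilon_{n+1}|/\delta\rfloor$. Then $E_j$ holds and the test score is at least $M_j$. The rule therefore misses unless $T\ge M_j$. Consequently,
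$$\alpha\ge\mathbb P\Big(|\varepsilon_{n+1}|\ge\delta+\max_{1\le i\le n}|\varepsilon_i|\Big)-\delta.$$
Letting $\delta\to0$ gives $\alpha\ge\mathbb P(N_n=0)$. Letting $\varphi\to1$ then gives $\alpha\ge u_n$. ∎
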